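\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{\bf Sharp Bounds on Epidemic Growth from Cross-Sectional Data and Tie Durations in Reversible Partnership Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Network models of epidemics are often built by fitting an exponential-family random graph model (ERGM) to one cross-section and adding dynamics through the edges dissolution approximation (EDA). Klumb et al.\ (2021) proved that the continuous-time limit of the EDA reproduces both the ERGM and the target tie durations. Many other processes do so too, and we ask how different their epidemics can be. We first consider Markov SIR epidemics with symmetric transmission in a large closed population, for sparse, nondegenerate, bounded-degree ERGMs with egocentric terms. The competing processes are reversible partnership models with hidden individual traits, hidden tie types, and arbitrary mixing. We show that the growth rates compatible with the cross-section and durations form an interval of positive length, as do the reproduction numbers. The EDA limit attains the lower end, and a variational formula gives the upper end. Every interior value comes from a model whose network and tie ages have exactly the same distribution as under the EDA limit, at every population size. For partnership models with a common duration and transmission rate, we then prove a form of the concurrency hypothesis: at a given mean degree below one, any concurrency gives strictly faster growth than homogeneous serial monogamy. Finally, for forward reachable sets, we extend the lower bound to arbitrary ERGM terms and all reversible single-toggle dynamics without short temporal loops, assuming bounded mean component size and tight reachable sets under the EDA limit.
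\end{abstract}

\section{Introduction}

Separable temporal exponential-family random graph models (STERGMs) describe networks whose ties form and dissolve over time (Krivitsky and Handcock, 2014). In epidemiology they are usually estimated from a single survey that records current partnerships and their ages. An ERGM is fitted to the cross-section, and the edges dissolution approximation (EDA) of Carnegie et al.\ (2015) converts it into a dynamic model. An infection is then simulated on that model, for example with EpiModel (Jenness et al., 2018).

Klumb et al.\ (2021) justified the network part of this procedure. As the time step shrinks, the EDA converges to a continuous-time process, which we call $R$, whose equilibrium is the fitted ERGM and whose tie durations equal their targets; see also Butts (2023). The purpose of the procedure, however, is to learn about the epidemic. A cross-section does not show whether the people who have several partners today will be the ones who have several partners next year. The process $R$ makes one assumption about such persistence, and other processes that fit the data equally well make others. It is therefore necessary to know which epidemics the data allow, and where the epidemic on $R$ falls among them.

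Earlier work mostly treats one dynamic model at a time. Epidemic equations and thresholds are known for networks with fixed or fluctuating degrees (Volz and Meyers, 2007; Miller et al., 2012) and for binding-site models (Leung et al., 2015; Leung and Diekmann, 2017). These formulas already show that the choice of dynamics matters. Milewska et al.\ (2025) proved that SIR epidemics on suitably convergent dynamic graphs are determined by the local limit. The closest precedent for our lower bounds is Adler (1992), who showed that averaging over heterogeneity in a symmetric mixing model, without partnerships, underestimates the reproduction number. We know of no earlier result that optimizes over dynamics with a prescribed cross-section and prescribed durations.

A related question is the concurrency hypothesis of Morris and Kretzschmar (1997): overlapping partnerships accelerate an epidemic even when the number and duration of partnerships are held fixed. It has been studied by simulation and within particular models (Miller and Slim, 2017; Onaga et al., 2017). Armbruster et al.\ (2017) proved that forward reachable sets grow at least as fast with Poisson degrees as under serial monogamy. Their comparison concerns two homogeneous models and instantaneous transmission.

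We answer both questions for a class of reversible partnership models, defined in Section~\ref{sec:models}. The class contains $R$ for sparse, nondegenerate, bounded-degree ERGMs with egocentric terms, and it allows any finite set of hidden traits and tie types. In Section~\ref{sec:threshold} we derive the SIR threshold for these models. In Section~\ref{sec:range} we determine the growth rates and reproduction numbers compatible with a given ERGM and given durations, and show that $R$ has the smallest. In Section~\ref{sec:conc} we prove the concurrency hypothesis for growth rates, for a common duration and transmission rate but arbitrary heterogeneity and mixing. In Section~\ref{sec:reach} we show that, for forward reachable sets in networks with small components, the lower bound extends to arbitrary ERGM terms and to reversible dynamics without short temporal loops. Section~\ref{sec:discussion} discusses consequences and limitations.

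\section{Materials and Methods}

\subsection{Terminology, Notation, and Conventions}
\label{sec:tnc}

Networks are simple and undirected, on the nodes $1,\dots,n$. Time is continuous, and network processes are stationary. Suppose we are given an ERGM $\pi$ whose constraints allow any tie to be removed, and a mean duration $1/\delta_e$ for each dyad $e$. In network $x$, the process $R$ dissolves each tie $e$ at rate $\delta_e$ and adds each absent tie $e$ at rate $\delta_e\,\pi(x\cup\{e\})/\pi(x)$. This is the chain with rate matrix $A$ in Klumb et al.\ (2021), who use the letter $R$ for a discrete-time version of it.

In any reversible process with these constant hazards, tie ages have the same distribution as residual lifetimes. Given the network, they are independent exponentials with rates $\delta_e$. Two such processes with the same cross-sectional distribution therefore have the same joint distribution of network and ages.

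We use the following Perron--Frobenius facts (Berman and Plemmons, 1994). Let $\mathcal M$ be a square matrix with nonnegative off-diagonal entries, and let $\lambda$ be the largest real part of its eigenvalues. Then $\lambda$ is an eigenvalue with a nonnegative eigenvector, and it is the exponential growth rate of the sum of the entries of $e^{t\mathcal M}$. Moreover, $\alpha>\lambda$ if and only if $\mathcal My<\alpha y$ entrywise for some strictly positive vector $y$. If $\mathcal M$ is nonnegative, then $\lambda$ is its spectral radius.

\subsection{Partnership Models}
\label{sec:models}

Each node has a \emph{trait} $z$, and each end of each tie has a \emph{role} $h$, both from finite sets. Roles come with an involution $h\mapsto\bar h$, and a tie with role $h$ at one end has role $\bar h$ at the other. Roles are fixed for the life of the tie. The \emph{state} of a node is $s=(z,k)$, where $k_h$ counts its ties with role $h$. We write $s\pm h$ for the state with one such tie added or removed.

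The allowed states form a finite set $S$ that is closed under removing ties and in which every role occurs. We denote the largest allowed degree by $\Delta$. Fix weights $\omega:S\to(0,\infty)$, extended by zero outside $S$, and hazards $\delta_h=\delta_{\bar h}>0$. Put $c_h(s)=\omega(s+h)/\omega(s)$. There are three kinds of moves:
\begin{enumerate}
\item[(i)] a tie with roles $h$ and $\bar h$ dissolves at rate $\delta_h$;
\item[(ii)] two nodes $i$ and $j$ that are not tied form a tie with role $h$ at $i$ at rate $\delta_hc_h(s_i)c_{\bar h}(s_j)/n$;
\item[(iii)] a node changes its trait, moving from $s=(z,k)$ to $s'=(z',k)$, at a rate $q(s,s')$ that satisfies $\omega(s)q(s,s')=\omega(s')q(s',s)$.
\end{enumerate}
These rates satisfy detailed balance with respect to
\begin{equation}\label{eq:W}
W(x)=n^{-|x|}\prod_{i=1}^n\omega(s_i),
\end{equation}
where $|x|$ is the number of ties, so every stationary distribution is reversible.

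A \emph{partnership model} consists of these ingredients and a stationary distribution $\Pi_n$ for each $n$. By labeling nodes at random, we take $\Pi_n$ to be exchangeable. As part of the definition, we require the model to be \emph{nondegenerate}: under $\Pi_n$, the empirical distribution of node states converges in probability to a strictly positive distribution $p$ on $S$.\footnote{For example, this holds with one trait and one role whenever $\omega$ is log-concave. One move changes the empirical degree distribution by $\mathcal O(1/n)$, so detailed balance forces any subsequential limit $\mu$ to satisfy $(k+1)\mu(k+1)=\eta\, c(k)\mu(k)$ almost surely, with $\eta=\sum_k c(k)\mu(k)$. Thus $\mu(k)\propto\omega(k)\eta^k/k!$. Since $c$ is nonincreasing, the equation for $\eta$ has exactly one solution, and it is positive.}

A role may record the traits of both partners at formation, so arbitrary mixing by trait is included. The substantive restrictions are reversibility, and that an individual does not react to what a current partner does elsewhere.

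Write $\ip{f}{g}=\sum_sp(s)f(s)g(s)$, and define
\[
m_h=\ip{k_h}{1},\qquad \eta_h=\ip{c_{\bar h}}{1},\qquad b_h(s)=\delta_h\eta_hc_h(s).
\]
Thus $b_h(s)$ is the limiting rate at which a node in state $s$ gains ties with role $h$. Let $L$ be the generator on $S$ with jumps $s\to s+h$ at rate $b_h(s)$, jumps $s\to s-h$ at rate $\delta_hk_h$, and trait changes at rates $q$. Equating forward and backward probability flows at node $1$ and letting $n\to\infty$ shows that $L$ is reversible with respect to $p$. In particular,
\begin{equation}\label{eq:balance}
p(s)\,b_h(s)=\delta_h\,(k_h+1)\,p(s+h).
\end{equation}
Summing over $s$ gives $m_h=\eta_h\eta_{\bar h}=m_{\bar h}>0$.

The \emph{limiting tree} of the model is the following random rooted tree. The root $o$ has a state drawn from $p$. The far end of a tie whose near end has role $h$ has a state drawn from $p^{\bar h}(s)=k_{\bar h}\,p(s)/m_h$, and its remaining ties are continued independently in the same way. We show in Section~\ref{sec:explore} that this tree is the local limit of the cross-section.

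An \emph{EDA model} is a partnership model with no trait changes in which all traits and roles are observed. In the main example, traits are nodal attributes and a role is the ordered pair of the partners' attributes. Then \eqref{eq:W} is an ERGM with a degree cap, the size offset of Krivitsky et al.\ (2011), and arbitrary \emph{egocentric terms}. By these we mean sums over nodes of a function of the node's attribute and its numbers of partners with each attribute, such as \texttt{edges}, \texttt{nodemix}, \texttt{degree} and \texttt{concurrent}. Moves (i) and (ii) are exactly those of $R$.

A partnership model is \emph{compatible} with an EDA model if its traits and roles map to observed traits and roles in such a way that:
\begin{itemize}
\item trait changes preserve the observed trait;
\item the map on roles preserves the involution and the hazards; and
\item the image of its limiting tree, which we call the \emph{observed tree}, has the distribution of the limiting tree of the EDA model.
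\end{itemize}

\subsection{The Epidemic}

One uniformly chosen node is infectious at time $0$. An infectious node recovers permanently at rate $\gamma>0$. It infects a susceptible partner across a tie with role $h$ at rate $\beta_h=\beta_{\bar h}>0$. When we compare compatible models, $\beta_h$ depends only on the observed role. The epidemic does not affect the network. We write $I_n(t)$ for the number infectious at time $t$, and $Z_n$ for the number ever infected.

\section{Results}

\subsection{Overview of Results}

For $\alpha>0$, define $T_h=\beta_h/(\alpha+\beta_h+\delta_h)$, $B_{hh'}=\ip{k_h}{k_{h'}}-m_h\ind{h=h'}$, and
\begin{equation}\label{eq:K}
K_{hh'}(\alpha)=\frac{T_h}{m_h}\Big(B_{\bar hh'}+\ip{k_{\bar h}}{(\alpha-L)^{-1}b_{h'}}\Big).
\end{equation}
Let $\rho(\alpha)$ be the spectral radius of this nonnegative matrix. At $\alpha=\gamma$, the factor $T_h$ is the probability that a tie to a susceptible node transmits. The rest of \eqref{eq:K} is the expected number of other ties with role $h'$ that the newly infected node holds or gains while infectious. Thus $K(\gamma)$ is the next-generation matrix, and the reproduction number is $\mathcal R_0=\rho(\gamma)$.

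\begin{theorem}\label{thm:threshold}
In every partnership model, $\rho$ is continuous and strictly decreasing, and $\rho(\alpha^*)=1$ for a unique $\alpha^*>0$. The growth rate of the epidemic is
\[
r:=\lim_{t\to\infty}\frac1t\log\lim_{n\to\infty}\E I_n(t)=\alpha^*-\gamma .
\]
The limit $\lim_{M\to\infty}\lim_{n\to\infty}\Prob(Z_n\ge M)$ is zero if $\mathcal R_0<1$ and positive if $\mathcal R_0>1$.
\end{theorem}

The matrix $K$ depends on hidden features of the dynamics. Our main result bounds it by a functional of the cross-section alone. Put $a_h=T_h/(\alpha+\delta_h)$, and write $a_e$ and $\delta_e$ for the values belonging to a tie $e$. For $\theta>0$ and a node $v$ joined to the root by the path $e_1,\dots,e_d$, define
\[
\psi(o,v)=\theta^{-d}\,\delta_{e_1}\delta_{e_d}\prod_{i=1}^da_{e_i}\prod_{i=1}^{d-1}(\alpha+\delta_{e_i}+\delta_{e_{i+1}}).
\]
Let $F(v)$ be a bounded nonnegative function of the tree rooted at $v$. Let $G(v,e)$ be a bounded nonnegative function of that tree with a tie $e$ at $v$ distinguished. We call these functions \emph{local} if they depend only on a ball of fixed radius. Define
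\begin{equation}\label{eq:J}
\begin{aligned}
J_{\alpha,\theta}(F,G)={}&\E\sum_{v\ne o}\psi(o,v)\,G(o,e_1)\,G(v,e_d)\\
&-\alpha\,\E F(o)^2-\E\sum_{e\ni o}\delta_e\big(F(o)-G(o,e)\big)^2 .
\end{aligned}
\end{equation}
The first term, which we call the \emph{path sum}, may be infinite. On the limiting tree of an EDA model, put
\begin{align*}
\bar\rho(\alpha)&=\sup\{\theta: J_{\alpha,\theta}(F,G)>0\text{ for some local }F,G\},\\
\bar r&=\sup\{\alpha:\bar\rho(\alpha)>1\}-\gamma .
\end{align*}

\begin{theorem}\label{thm:range}
Fix an EDA model, with spectral radius $\rho_R(\alpha)$ and growth rate $r_R$.
\begin{enumerate}
\item[(a)] Every compatible partnership model satisfies
\[
r_R\le r\le\bar r\qquad\text{and}\qquad\rho_R(\gamma)\le\mathcal R_0\le\bar\rho(\gamma).
\]
\item[(b)] Both intervals have positive, finite length.
\item[(c)] Every value in $[r_R,\bar r)$ is the growth rate of a compatible model, and every value in $[\rho_R(\gamma),\bar\rho(\gamma))$ is the reproduction number of a compatible model. These models can be chosen to have no trait changes, and to give the observed network and its tie ages exactly the same joint distribution as the EDA model for every $n$.
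\end{enumerate}
\end{theorem}

The next result fixes only the mean degree. \emph{Homogeneous serial monogamy} is the model with one trait, one role and $\Delta=1$.

\begin{theorem}\label{thm:conc}
Consider a partnership model with mean degree $m=\sum_hm_h<1$ in which all ties have the same hazard $\delta$ and transmission rate $\beta$. Let $\alpha_0$ be the positive root of
\begin{equation}\label{eq:mono}
\alpha\,(\alpha+\beta+\delta)\,\big(\delta+(1-m)\alpha\big)=\beta\delta^2m .
\end{equation}
Then $r\ge\alpha_0-\gamma$. Equality holds for homogeneous serial monogamy. The inequality is strict whenever a positive fraction of nodes have two or more partners.
\end{theorem}

The result for arbitrary ERGM terms, Theorem~\ref{thm:reach}, needs a different setup and is stated in Section~\ref{sec:reach}.

\subsection{Derivation of the Epidemic Threshold}
\label{sec:threshold}

Here we prove Theorem~\ref{thm:threshold}. The argument shows that the part of the network not yet reached by the epidemic stays close to its conditional equilibrium. It is an approximate form of the intertwining criterion of Rogers and Pitman (1981).

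\subsubsection{Exploring the Cross-Section}
\label{sec:explore}

A \emph{cell} $\xi$ specifies a number $\ell$, the states of the \emph{explored} nodes $1,\dots,\ell$, and the ties among them with their roles. The remaining ties of these nodes are \emph{pendant}. Let $\nu_n^\xi$ be $\Pi_n$ conditioned on $\xi$. We need four facts.

\smallskip\noindent
(E1) A move involving only explored nodes is a bijection between two cells. By detailed balance it multiplies $\Pi_n$ by a constant, so it maps one conditional distribution to the other.

\smallskip\noindent
(E2) Let $\xi^+$ be $\xi$ with one more pendant tie of role $h$ at node $i$. Weight the pairs $(x,j)$, where $j$ is unexplored and not tied to $i$, in proportion to $\nu_n^\xi(x)c_{\bar h}(s_j)$, and add the tie $ij$. The result has distribution $\nu_n^{\xi^+}$, and the added tie is uniform among the pendant ties of role $h$ at $i$. Indeed, the pairs of positive weight correspond bijectively to configurations in $\xi^+$ with one such tie distinguished, and adding the tie multiplies $\Pi_n$ by $c_h(s_i)c_{\bar h}(s_j)/n$.

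\smallskip\noindent
(E3) Each cell has positive probability for large $n$, and under $\nu_n^\xi$ the empirical distribution of states converges in probability to $p$. If the explored nodes have no ties, this holds because $\Pi_n(\xi)\to\prod_ip(s_i)>0$. Any other cell is reached from such a cell by finitely many steps (E1) and (E2). Each step changes at most two states. Step (E2) also reweights by $n^{-1}\sum_jc_{\bar h}(s_j)$, which is bounded and converges in probability to $\eta_h>0$. Both steps therefore preserve the assertion.

\smallskip\noindent
(E4) Choose a pendant tie of role $h$ at $i$ uniformly. By (E2), (E3) and \eqref{eq:balance}, the state of its far end has limiting distribution $p^{\bar h}$. With probability tending to one, that node has no other tie to an explored node. Exchange its label with $\ell+1$ and declare it explored. By exchangeability, the configuration has distribution exactly $\nu_n^{\xi'}$ given the resulting cell $\xi'$.

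\smallskip
Apply (E4) repeatedly, starting from two explored nodes. This shows that the neighborhoods of two random nodes converge to independent copies of the limiting tree.

\subsubsection{Exploring Along the Epidemic}

Now take the explored nodes to be those ever infected, relabeled in order of infection, and let a cell also record which of them are infectious. Define a limiting chain on cells, with generator $\mathcal G$, as follows. Dissolutions, trait changes and recoveries occur at their original rates. A node in state $s$ gains a pendant tie of role $h$ at rate $b_h(s)$. A pendant tie of role $h$ at an infectious node transmits at rate $\beta_h$, producing an infectious node whose state is drawn from $p^{\bar h}$ and whose other ties are pendant.

Send both processes to an absorbing state when $M$ nodes have been infected, so that there are finitely many cells. Let $\mathcal G_n$ be the joint generator of the network and epidemic, and regard $\nu_n$ as a matrix with one row for each cell. We claim that every row of $\nu_n\mathcal G_n-\mathcal G\nu_n$ tends to zero in total variation. We check each kind of move.
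\begin{itemize}
\item Moves involving only susceptible nodes preserve the cell and satisfy detailed balance. They contribute exactly zero to $\nu_n^\xi\mathcal G_n$.
\item Recoveries, trait changes of explored nodes, and dissolutions between explored nodes contribute identically to both terms, by (E1). Formations between explored nodes have total rate $\mathcal O(1/n)$.
\item By (E3), the total rate at which $i$ gains a pendant tie of role $h$ converges to $b_h(s_i)$ in $L^1(\nu_n^\xi)$. By (E2), the resulting flow is a multiple of $\nu_n^{\xi^+}$.
\item Pendant ties dissolve at a rate that is constant on each cell. By (E2), such a dissolution turns $\nu_n^{\xi^+}$ into a reweighting of $\nu_n^\xi$. By (E3), this is within $o(1)$ of $\nu_n^\xi$.
\item Transmissions occur at a rate that is constant on each cell, and (E4) gives their outcome.
\end{itemize}
This proves the claim. Markov semigroups contract total variation, and
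\[
\nu_ne^{t\mathcal G_n}-e^{t\mathcal G}\nu_n=\int_0^te^{(t-t')\mathcal G}\,(\nu_n\mathcal G_n-\mathcal G\nu_n)\,e^{t'\mathcal G_n}\,dt' .
\]
The initial distribution is a mixture of rows of $\nu_n$ with weights tending to $p$. Hence the distribution of the cell at time $t$ converges to that of the limiting chain.

In both processes the number ever infected is dominated by a Yule process of rate $\Delta\max_h\beta_h$. We may therefore let $M\to\infty$ and conclude that $\E I_n(t)\to\E I(t)$, where $I(t)$ refers to the limiting chain. Likewise $\Prob(Z_n\ge M)\to\Prob(Z\ge M)$. To see this, note that the probabilities of reaching $M$ infections by time $t$, and of dying out by time $t$ with fewer, both converge, and that their limits sum to one as $t\to\infty$.

\subsubsection{Growth and Survival in the Limit}

For a function $u$ on states and a function $w$ on roles, define
\[
V=\sum_{\text{infectious nodes}}u(s)+\sum_{\text{their pendant ties}}w_h .
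\]
Then $\mathcal GV$ is the same sum with $(u,w)$ replaced by $(\mathcal M-\gamma)(u,w)$, where $\mathcal M(u,w)=(u',w')$ is given by
\begin{align*}
u'&=Lu+\sum_hw_hb_h,\\
w'_h&=-(\beta_h+\delta_h)w_h+\frac{\beta_h}{m_h}\Big(\ip{k_{\bar h}}{u}+\sum_{h'}B_{\bar hh'}w_{h'}\Big).
\end{align*}
The off-diagonal entries of $\mathcal M$ are nonnegative. Let $\alpha^*$ be its largest real eigenvalue. The expected initial counts $(p,(m_h))$ are strictly positive, and $I\le V\le(1+\Delta)I$ when $u=w=1$. Hence $r=\alpha^*-\gamma$.

For $\alpha>0$, we have $\alpha>\alpha^*$ if and only if $\rho(\alpha)<1$. If $\mathcal M(u,w)<\alpha(u,w)$ for a positive pair, then $u>(\alpha-L)^{-1}\sum_hw_hb_h$, and so $K(\alpha)w<w$. Conversely, if $K(\alpha)w<w$ for a positive $w$, then $u=(\alpha-L)^{-1}(\sum_hw_hb_h+\epsilon)$ gives such a pair for small $\epsilon>0$.

Each $T_h$ is strictly decreasing in $\alpha$, and the entries of $(\alpha-L)^{-1}$ are nonincreasing. The entries $K_{h\bar h}$ are positive and diverge as $\alpha\to0$, since $k_{\bar h}$ and $b_{\bar h}$ are both nonzero on some communicating class of $L$. Thus $\rho$ is continuous, strictly decreasing, and unbounded near zero. It follows that $\alpha^*>0$ and $\rho(\alpha^*)=1$, so $r$ has the sign of $\mathcal R_0-1$.

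If $r<0$, then $\E Z=\gamma\int_0^\infty\E I(t)\,dt<\infty$. If $r>0$, take $(u,w)$ to be a nonnegative eigenvector for $\alpha^*$, so that $\mathcal GV=rV$. By the eigenvalue equation, a node or tie of value zero produces only nodes and ties of value zero. Every jump of $V$ therefore involves a node or tie of positive value. These jumps have bounded size, and their total rate is at most a constant times $V$. For a constant $C$ and small $\epsilon>0$,
\[
\mathcal Ge^{-\epsilon V}\le e^{-\epsilon V}(-\epsilon r+C\epsilon^2)V\le0 .
\]
So $e^{-\epsilon V}$ is a bounded supermartingale, and $\Prob(Z<\infty)\le\E e^{-\epsilon V(0)}<1$. This proves Theorem~\ref{thm:threshold}.

\subsection{The Range of Compatible Epidemics}
\label{sec:range}

Here we prove Theorem~\ref{thm:range}. The matrix $K$ need not be self-adjoint for any inner product, because infection cannot return along the tie by which it arrived. Averaging $K$ over hidden roles therefore gives no direct comparison. We instead split $K$ into a part that counts paths in the cross-section and a part that is a resolvent of $L$. Summing the first part leaves a self-adjoint problem.

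\subsubsection{A Variational Formula}

Since $Lk_h=b_h-\delta_hk_h$, we have
\begin{equation}\label{eq:res}
(\alpha+\delta_h)(\alpha-L)^{-1}k_h=k_h+(\alpha-L)^{-1}b_h .
\end{equation}
Define $(Uf)_h=\ip{b_h}{f}$, with adjoint $U^*y=\sum_hy_hb_h$. By \eqref{eq:balance},
\begin{equation}\label{eq:U}
(Uf)_h=\delta_h\sum_sp(s)\,k_h\,f(s-h),
\end{equation}
and in particular $\ip{k_h}{b_{h'}}=\delta_{h'}B_{hh'}$. Using \eqref{eq:res} and the self-adjointness of $L$ in \eqref{eq:K} gives
\begin{equation}\label{eq:split}
K/\theta=\Gamma(\widetilde B+\Lambda),
\end{equation}
where
\[
\Gamma_{hh'}=\frac{a_h}{\theta m_h}\ind{h'=\bar h},\qquad
\widetilde B_{hh'}=(\alpha+\delta_h+\delta_{h'})B_{hh'},\qquad
\Lambda=U(\alpha-L)^{-1}U^* .
\]
All three matrices are symmetric and have nonnegative entries. Using \eqref{eq:res} to eliminate $b_{h'}$ instead gives a second form,
\begin{equation}\label{eq:KC}
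K_{hh'}=T_h\Big(\frac{(\alpha+\delta_{h'})C_{\bar hh'}}{m_h}-\ind{h'=\bar h}\Big),\qquad C_{hh'}=\ip{k_h}{(\alpha-L)^{-1}k_{h'}} .
\end{equation}
Since $\sum_{h'}C_{\bar hh'}\le m_h\Delta/\alpha$, the row sums give
\begin{equation}\label{eq:rows}
\rho(\alpha)\le\big(\max_hT_h\big)\Big(\frac{\Delta(\alpha+\max_h\delta_h)}{\alpha}-1\Big).
\end{equation}

For $f:S\to[0,\infty)$, let $J_{\alpha,\theta}[f]$ denote \eqref{eq:J} on the model's own limiting tree, with $F(v)=f(s_v)$ and $G(v,e)=f(s_v-e)$. Here $s_v-e$ is the state of $v$ with the tie $e$ removed. Let
\[
\mathcal E(f)=\tfrac12\sum_{s,s'}p(s)q(s,s')\big(f(s)-f(s')\big)^2 .
\]

\begin{lemma}\label{lem:var}
In every partnership model, for all $\alpha,\theta>0$:
\begin{enumerate}
\item[(a)] $\rho(\alpha)\ge\theta$ if and only if $J_{\alpha,\theta}[f]\ge\mathcal E(f)$ for some nonzero $f\ge0$. In that case $f$ can be chosen positive at some state with no ties.
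\item[(b)] $\rho(\alpha)>\theta$ if and only if $J_{\alpha,\theta}[f]>\mathcal E(f)$ for some $f\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Psi=\sum_{i\ge0}(\Gamma\widetilde B)^i\Gamma$. In the limiting tree, a tie with role $h$ at its near end is followed on average by $B_{\bar hh'}/m_h$ ties with role $h'$. By \eqref{eq:U}, the paths of length $d$ therefore contribute $(Uf)^\top(\Gamma\widetilde B)^{d-1}\Gamma\,Uf$ to the path sum. The two subtracted terms in \eqref{eq:J}, together with $\mathcal E(f)$, add up to $\ip{f}{(\alpha-L)f}$ by reversibility. Hence
\begin{equation}\label{eq:form}
J_{\alpha,\theta}[f]-\mathcal E(f)=(Uf)^\top\Psi\,Uf-\ip{f}{(\alpha-L)f}.
\end{equation}

Suppose first that $\Gamma\widetilde B$ has spectral radius at least one. Then $\rho(\alpha)\ge\theta$ by \eqref{eq:split}. Also $\Psi$ has an infinite entry, so $f=1$ makes \eqref{eq:form} infinite. Both conditions in (a) hold.

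Otherwise $\Psi$ is finite and symmetric, and
\[
\sum_{j\ge0}(K/\theta)^j=\sum_{j\ge0}(\Psi\Lambda)^j\sum_{i\ge0}(\Gamma\widetilde B)^i .
\]
Thus $\rho(\alpha)\ge\theta$ exactly when $\Psi\Lambda$ has spectral radius at least one. The nonzero eigenvalues of $\Psi\Lambda$ are those of $(\alpha-L)^{-1}U^*\Psi U$. This operator has nonnegative entries and is self-adjoint for the inner product $\ip{f}{(\alpha-L)g}$. Its spectral radius is therefore the maximum of
\[
\frac{(Uf)^\top\Psi\,Uf}{\ip{f}{(\alpha-L)f}},
\]
attained at a nonnegative eigenvector $f$. This proves the equivalence in (a). When the eigenvalue is at least one, $f$ is the image of a nonzero nonnegative function under $(\alpha-L)^{-1}$. It is then positive on a whole communicating class of $L$, and every class contains a state with no ties.

For (b), suppose $\rho(\alpha)=\theta'>\theta$, and take $f$ from (a) at $\theta'$. Replacing $\theta'$ by $\theta$ multiplies its positive path sum by at least $\theta'/\theta$, which makes the inequality strict. Conversely, a strict inequality at $\theta$ persists at some $\theta'>\theta$ by monotone convergence, and (a) applies there.
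\end{proof}

\subsubsection{The Lower Bound}

Let $\theta=\rho_R(\alpha)$. By Lemma~\ref{lem:var}(a) for the EDA model, some nonzero $f\ge0$ on observed states has $J_{\alpha,\theta}[f]\ge0$. In any compatible model, regard $f$ as a function of the full state. The value of $J_{\alpha,\theta}[f]$ is unchanged, because it depends only on the distribution of the observed tree. Also $\mathcal E(f)=0$, because trait changes preserve the observed state. Lemma~\ref{lem:var}(a) now gives $\rho(\alpha)\ge\rho_R(\alpha)$. This holds for every $\alpha$, so Theorem~\ref{thm:threshold} yields both lower bounds in Theorem~\ref{thm:range}(a).

\subsubsection{The Upper Bound}

Suppose a compatible model has $\rho(\alpha)>\theta$. By Lemma~\ref{lem:var}(b), some $f\ge0$ on its full states has $J_{\alpha,\theta}[f]>0$. Truncate the path sum at a finite length so that this remains true. Define $F(o)^2$ to be the conditional expectation of $f(s_o)^2$ given the observed tree. Define $G(o,e)^2$ to be the conditional expectation of $f(s_o-e)^2$ given the observed tree with $e$ distinguished, under the finite measure $\E\sum_{e\ni o}$.

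We claim that passing from $f$ to $(F,G)$ does not decrease the truncated functional. The second term of \eqref{eq:J} is unchanged. The quantity subtracted in the third does not increase, by the reverse triangle inequality for conditional $L^2$ norms.

For the path sum, consider the finite measure $\E\sum_{v:\,\mathrm{dist}(o,v)=d}$ on trees with two distinguished nodes. It is invariant under exchanging $o$ and $v$. This is the mass-transport principle, which holds for every local limit of uniformly rooted finite networks (Aldous and Lyons, 2007). Under this measure, the conditional expectation of $f(s_o-e_1)^2$ given the observed tree and both nodes is still $G(o,e_1)^2$. Indeed, summing any observed test function over the nodes $v$ beyond $e_1$ gives an observed function of $(o,e_1)$. By symmetry, the same holds at $v$. The conditional Cauchy--Schwarz inequality then bounds the conditional expectation of $f(s_o-e_1)f(s_v-e_d)$ by $G(o,e_1)G(v,e_d)$. Since $\psi$ is observed, the claim follows.

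By martingale convergence, $F$ and $G$ are $L^2$ limits of uniformly bounded local functions. The truncated functional is continuous under such limits, by the degree bound and the same symmetry. So some local pair has $J_{\alpha,\theta}>0$, and $\theta\le\bar\rho(\alpha)$. We conclude that $\rho(\alpha)\le\bar\rho(\alpha)$ for all $\alpha$. Since $\rho(\alpha)>1$ for $\alpha<\alpha^*$, we also have $r\le\bar r$.

\subsubsection{Attaining the Intermediate Values}

We now construct models in which each node tends to rebuild the same kind of neighborhood with new partners. The construction is a noisy form of color refinement. The use of neighborhood types as colors in a configuration model goes back to Bordenave and Caputo (2015).

Start from a model with no trait changes, and let $0<\epsilon\le1$. Draw a configuration from $\Pi_n$, and give the nodes conditionally independent permanent \emph{marks} $\zeta_i\in S$. With probability $1-\epsilon$ the mark is $s_i$. Otherwise it is uniform on $S$, and we call it \emph{noisy}. Its distribution is thus
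\[
Q_\epsilon(\zeta\mid s)=(1-\epsilon)\ind{\zeta=s}+\epsilon/|S| .
\]
Add the mark to the trait. Replace the role $h$ of a tie $ij$ at $i$ by $(h,\zeta_i,\zeta_j)$, and allow a node only those roles whose second entry is its own mark. Give a new state with mark $\zeta$ and underlying state $s$ the weight $\omega(s)Q_\epsilon(\zeta\mid s)$.

The distribution $\Pi_n(x)\prod_iQ_\epsilon(\zeta_i\mid s_i)$ is exchangeable and satisfies detailed balance for the new rates. The new states of two random nodes are asymptotically independent by Section~\ref{sec:explore}, so their empirical distribution converges in probability. The limit is positive because $Q_\epsilon>0$. We thus obtain a partnership model, which we call the \emph{refinement}. Forgetting the marks returns exactly $\Pi_n$, for every $n$.

Refine the EDA model repeatedly with the same $\epsilon$, and say that the states and roles after $j$ refinements have \emph{level} $j$. If no mark within distance $j$ of $o$ is noisy, then the level-$j$ state of $o$ determines the observed ball of radius $j$. Together with the level-$j$ role of a tie $e$ at $o$, it determines that ball with $e$ distinguished. This follows by induction on $j$. The level-$(j+1)$ role of a tie $ov$ records its level-$j$ role and the level-$j$ state of $v$, and hence determines the branch beyond $v$ to depth $j$.

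Suppose $J_{\alpha,\theta}(F,G)>0$ for functions that depend on the ball of radius $j$, and truncate the path sum so that this remains true. There are functions $\widehat F(s)$ and $\widehat G(s,h)$ of level-$j$ states and roles that agree with $F$ and $G$ in the absence of nearby noise. They can be chosen bounded, nonnegative, and independent of $\epsilon$. Refine once more. For a level-$(j+1)$ state with newest mark $\zeta$ and underlying level-$j$ state $s$, put
\[
f=\begin{cases}\widehat F(\zeta)&\text{if }s=\zeta,\\ \widehat G(\zeta,h)&\text{if }s=\zeta-h,\\ 0&\text{otherwise.}\end{cases}
\]
Then $f(s_v)=F(v)$ and $f(s_v-e)=G(v,e)$ unless a mark near $v$ is noisy. The truncated functional involves a bounded number of marks, so it changes by $\mathcal O(\epsilon)$. For small $\epsilon$ we have $J_{\alpha,\theta}[f]>0=\mathcal E(f)$, and Lemma~\ref{lem:var}(b) gives $\rho(\alpha)>\theta$. Compatible models thus come arbitrarily close to $\bar\rho(\alpha)$ and, taking $\theta=1$, to $\bar r$. Both quantities are finite by \eqref{eq:rows}.

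For a fixed number of refinements, the sets of states and roles do not depend on $\epsilon\in(0,1]$. The distribution $p$ is positive and continuous in $\epsilon$, so $K$ and $\mathcal M$ are continuous by \eqref{eq:balance}. At $\epsilon=1$ the marks are independent of the observed process and do not affect its rates. Summing a row of $K$ over the hidden roles with a given observed role then returns the corresponding entry for the EDA model, so $\rho=\rho_R$. The intermediate value theorem gives all the values in Theorem~\ref{thm:range}(c). The statement about ages follows from Section~\ref{sec:tnc}.

Finally, let $\theta=\rho_R(\alpha)$, and take $f$ from Lemma~\ref{lem:var}(a) for the EDA model, positive at some state with no ties. Keep $G(v,e)=f(s_v-e)$, but change $F$ to zero at isolated nodes. Only the second term of \eqref{eq:J} changes, and the functional becomes strictly positive. By the construction above, some compatible model has $\rho(\alpha)>\rho_R(\alpha)$. Taking $\alpha=\gamma$ and $\alpha=r_R+\gamma$ shows that both intervals have positive length. This completes the proof of Theorem~\ref{thm:range}.

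\subsubsection{Explicit Bounds for Degree Models}
\label{sec:examples}

Suppose the EDA model has one trait and one role, with mean degree $m$ and degree variance $mv$. The Cauchy--Schwarz inequality gives
\[
C=\frac{m^2}{\alpha}+\ip{k-m}{(\alpha-L)^{-1}(k-m)}\ge\frac{m^2}{\alpha}+\frac{(mv)^2}{\alpha mv+\delta m}.
\]
By \eqref{eq:KC} and the lower bound, every compatible model satisfies
\begin{equation}\label{eq:explicit}
\rho(\alpha)\ge\rho_R(\alpha)\ge\frac{\beta}{\alpha+\beta+\delta}\left(\frac{(\alpha+\delta)m}{\alpha}-1+\frac{(\alpha+\delta)v^2}{\alpha v+\delta}\right).
\end{equation}
The right side increases strictly with $v$. The second inequality is an equality for binomial degrees, since $b$ is then affine and $k-m$ is an eigenfunction of $L$.

When $\Delta=2$, the upper end is also explicit:
\begin{equation}\label{eq:cap2}
\bar\rho(\alpha)=\frac{\beta}{\alpha+\beta+\delta}\Big(1+\frac{2\delta}{\alpha}\Big).
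\end{equation}
Inequality \eqref{eq:rows} gives one direction. For the other, take $G=1$ and $F=2\delta/(\alpha+2\delta)$ on components that are paths with exactly $N$ nodes, and zero elsewhere. Divide $J_{\alpha,\theta}$ by the positive probability that the root lies in such a component. As $N\to\infty$, the ratio tends to
\[
2\delta^2\sum_{d\ge1}(a/\theta)^d(\alpha+2\delta)^{d-1}-\frac{2\alpha\delta}{\alpha+2\delta}.
\]
This is positive exactly when $\theta$ is less than the right side of \eqref{eq:cap2}.

For example, take degrees distributed as $\mathrm{Binomial}(2,0.35)$, with $\beta=\delta=1$ and $\gamma=1/2$. The EDA model has $\mathcal R_0\approx0.63$, so its outbreaks stay small. Models with exactly the same distribution of network and tie ages attain every larger value below $2$.

\subsection{Concurrency}
\label{sec:conc}

Here we prove Theorem~\ref{thm:conc}. For homogeneous serial monogamy, \eqref{eq:explicit} is an equality with $v=1-m$. It simplifies to
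\[
\rho(\alpha)=\frac{T\delta^2m}{\alpha\,(\delta+(1-m)\alpha)},\qquad T=\frac{\beta}{\alpha+\beta+\delta},
\]
so $\alpha^*=\alpha_0$ for that model.

Now take any model as in the theorem, and set $\alpha=\alpha_0$. Let $p_0$ and $p_1$ be the fractions of nodes with no partner and with one partner. Let $f$ equal $1$ at states with at least one tie, and equal
\[
\tau=\frac{\delta m}{\alpha(1-m)+\delta m}\in(0,1)
\]
at states with none. Since $1-p_0\le m$ and $p_1\le m$,
\begin{align*}
\ip{f}{(\alpha-L)f}&=\alpha\big(\tau^2+(1-\tau^2)(1-p_0)\big)+\delta p_1(1-\tau)^2\\
&\le\alpha\big(\tau^2+(1-\tau^2)m\big)+\delta m(1-\tau)^2
=\frac{\alpha m\,(\alpha(1-m)+\delta)}{\alpha(1-m)+\delta m}.
\end{align*}
Define $\kappa=(\alpha+\delta)m/\ip{f}{(\alpha-L)f}$. By \eqref{eq:mono},
\begin{equation}\label{eq:kappa}
\kappa-1\ge\frac{\delta^2m}{\alpha(\delta+(1-m)\alpha)}=\frac1T>1 .
\end{equation}
The first inequality is strict if a positive fraction of nodes have two or more partners.

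It remains to show that $\rho(\alpha)\ge T(\kappa-1)$, however the roles mix. We locate a real eigenvalue of $K$ by counting the signs of the eigenvalues of a symmetric matrix, as is done with the Bethe Hessian of a static graph (Saade et al., 2014). Let $\sigma$ be the permutation matrix of $h\mapsto\bar h$, and put $\widetilde C_{hh'}=(\alpha+\delta)C_{hh'}/\sqrt{m_hm_{h'}}$. By \eqref{eq:KC}, $K$ is similar to $T\sigma(\widetilde C-I)$.

Let $y_0$ be the unit vector with entries $\sqrt{m_h/m}$, so that $\sigma y_0=y_0$. We have $\ip{k_h}{f}=m_h$. The Cauchy--Schwarz inequality, applied to $f$ and $\sum_hy_hk_h/\sqrt{m_h}$, therefore gives
\[
y^\top\widetilde Cy\ge\kappa\,(y\cdot y_0)^2\qquad\text{for every vector }y .
\]
Let $E_-$ be the $(-1)$-eigenspace of $\sigma$, and consider $H(\theta)=\widetilde C-I-\theta\sigma$. For $y=y_-+cy_0$ with $y_-\in E_-$, we obtain
\[
y^\top H(\kappa-1)\,y\ge(\kappa-2)\,|y_-|^2\ge0 .
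\]
So $H(\kappa-1)$ has at least $\dim E_-+1$ nonnegative eigenvalues. For large $\theta$, $H(\theta)$ has exactly $\dim E_-$ of them. By continuity, $H(\theta)$ is singular for some $\theta\ge\kappa-1$, and this $\theta$ is an eigenvalue of $\sigma(\widetilde C-I)$.

Thus $\rho(\alpha_0)\ge T(\kappa-1)\ge1$, and the last inequality is strict when there is concurrency. Theorem~\ref{thm:conc} now follows from Theorem~\ref{thm:threshold}.

\subsection{Results for Arbitrary Dyad-Dependent Terms}
\label{sec:reach}

When transmission is instantaneous, the lower bound needs neither egocentric terms nor the structure of a partnership model.

\subsubsection{General Setup and Notation}

For each $n$, let $\pi_n$ be an ERGM with arbitrary terms, whose constraints allow any tie to be removed. Let the hazards $\delta_e>0$ be bounded by a constant $\delta_{\max}$. A \emph{realization} is a stationary reversible Markov chain on any finite set, together with a map from its states to networks, such that:
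\begin{itemize}
\item the network has distribution $\pi_n$;
\item each jump toggles at most one dyad; and
\item in every state, each tie $e$ dissolves at rate $\delta_e$.
\end{itemize}
The process $R$ is the realization whose state is the network itself.

The \emph{forward reachable set} $\Phi(t)$ starts as the component of a uniformly chosen node. Whenever a tie forms between $\Phi$ and a component outside it, that component is added. We measure its size in a large population by
\[
\varphi(t)=\lim_{N\to\infty}\liminf_{n\to\infty}\E\min(|\Phi(t)|,N).
\]

A \emph{temporal loop} occurs when a new tie joins two distinct components that are both already in $\Phi$. A sequence of realizations has \emph{no short temporal loops} if, for each $t$, the probability of a loop by time $t$ tends to zero. This excludes couples who repeatedly separate and reunite. It allows triangles and other cycles within components.

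\begin{theorem}\label{thm:reach}
Suppose that the expected size of the component of a random node under $\pi_n$ is at most a constant $\chi$. Suppose also that, for each $t$, the sizes $|\Phi(t)|$ under $R$ are tight as $n$ varies. Then every sequence $X$ of realizations with no short temporal loops satisfies
\[
\liminf_{t\to\infty}\frac1t\log\varphi_X(t)\ \ge\ \limsup_{t\to\infty}\frac1t\log\varphi_R(t).
\]
\end{theorem}

\subsubsection{Derivation of the Bound}

Fix an integer $M$, and place one token on the initial component. When a component splits, replace each of its tokens by one token on each part. When two components merge, move their tokens to the union. Delete any token on a component with more than $M$ nodes. Let $Y(t)$ be the sum over tokens of the sizes of their components.

A tie whose component carries $j$ of the $Z$ tokens can, by dissolving, raise $Z$ by at most $j$ and $Z^2$ by at most $3jZ$. Hence, from any initial state,
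\begin{equation}\label{eq:tokens}
\E Y(t)\le Me^{\delta_{\max}M^2t},\qquad \E Y(t)^2\le M^2e^{3\delta_{\max}M^2t}.
\end{equation}

Let a realization have states $y$, rates $Q(y,y')$ and stationary distribution $\mu$. Consider the pairs $(y,C)$ where $C$ is a component with at most $M$ nodes, and give each pair the mass $\mu(y)/n$. In this section, inner products refer to this measure. Expected sums over tokens evolve under the operator
\[
(\mathcal Af)(y,C)=\sum_{y'\ne y}Q(y,y')\Big(\sum_{C':\,C'\cap C\ne\varnothing}f(y',C')-f(y,C)\Big),
\]
where $C'$ ranges over components in state $y'$ with at most $M$ nodes. By detailed balance, $\mathcal A$ is self-adjoint. With $g(y,C)=|C|$, we have $\E Y(t)=\ip{g}{e^{t\mathcal A}g}$.

Suppose $f$ depends only on the network and the component. Then $\ip{f}{f}$ and $\ip{f}{\mathcal Af}$ are the same for all realizations. Indeed, jumps that preserve the network contribute nothing. The total probability flow from network $x$ to $x\setminus\{e\}$ is $\pi_n(x)\delta_e$, and by reversibility so is the opposite flow.

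Fix $t>0$ and $N\ge1$. By tightness, choose $M$ so that $N\,\Prob(|\Phi_R(t)|>M)\le1/2$ for all $n$. On the event $|\Phi_R(t)|\le M$, no token is deleted and $Y_R(t)\ge|\Phi_R(t)|$. Therefore
\[
\E Y_R(t)\ge\tfrac12\,\E\min(|\Phi_R(t)|,N)\ge\tfrac12 .
\]
Take $f=e^{t\mathcal A_R/2}g$, so that $\ip{f}{f}=\E Y_R(t)$. By the spectral theorem, $\log\E Y_R(t)$ is convex in $t$. Since $\E Y_R(0)\le\chi$,
\[
\frac{\ip{f}{\mathcal A_Rf}}{\ip{f}{f}}=\frac{d}{dt}\log\E Y_R(t)\ge\frac1t\log\frac{\E\min(|\Phi_R(t)|,N)}{2\chi}=:\lambda_n .
\]
The same quotient is obtained under $X$. By \eqref{eq:tokens}, $0\le f\le cg$ for a constant $c$ that does not depend on $n$. Jensen's inequality for the spectral measure of $f$ now gives, for every $t'\ge0$,
\[
c^2\,\E Y_X(t')\ge\ip{f}{e^{t'\mathcal A_X}f}\ge\ip{f}{f}\,e^{t'\lambda_n}\ge\tfrac12e^{t'\lambda_n}.
\]

Until a temporal loop occurs, no component carries two tokens, so $Y_X(t')\le|\Phi_X(t')|$. The second bound in \eqref{eq:tokens} makes $Y_X(t')$ uniformly integrable, and hence $\varphi_X(t')\ge\liminf_n\E Y_X(t')$. Take logarithms, divide by $t'$, and let $t'\to\infty$ and then $N\to\infty$. This gives
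\[
\liminf_{t'\to\infty}\frac1{t'}\log\varphi_X(t')\ge\frac1t\log\frac{\varphi_R(t)}{2\chi}
\]
for every $t>0$, which proves Theorem~\ref{thm:reach}.

\section{Discussion}
\label{sec:discussion}

Within the class of partnership models, a cross-section and its tie durations confine the growth rate of an epidemic to an interval, and the continuous-time EDA lies at its lower end. We comment on the use of this result and on its scope.

\subsection{Interpreting Epidemics Simulated on the EDA}

Suppose the ERGM and the durations are correct. If the EDA model is above the epidemic threshold, then so is every compatible partnership model. A prediction that an infection cannot spread has no such protection, as the example in Section~\ref{sec:examples} shows. By Theorem~\ref{thm:range}(c), no goodness-of-fit check on a single network with tie ages can detect the difference.

The bound also has a consequence for calibration. Since $K$ increases with $\beta$, a common transmission rate calibrated to an observed growth rate is largest under the EDA model.

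The upper end should be read as a worst case. Approaching it may require a very small, persistently active group. A large growth rate then says little about how many people are eventually infected.

\subsection{Scope of the Results}

Our results concern the continuous-time limit of the EDA, closed populations, and the early phase of an epidemic. They do not compare final sizes or endemic levels. Theorem~\ref{thm:threshold} shows that supercritical outbreaks exceed any fixed size with probability bounded away from zero; we have not proved that they reach a positive fraction of the population. We have also not determined when the upper ends in Theorem~\ref{thm:range} are attained.

Reversibility is used throughout. It holds automatically when the true process is $R$ for an ERGM with omitted nodal attributes. It generally fails for aging, or for an enforced waiting period after a separation, and we make no claim about such dynamics. At finite transmission rates, our bounds are proved only for partnership models.

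\subsection{Outlook}

Formula \eqref{eq:KC} shows what a cross-section fails to record. For a model with one role, the missing quantity is the Laplace transform of the autocovariance of an individual's degree. Retrospective questions about partners at earlier dates bear directly on this quantity. A natural next step is to determine how far such data narrow the interval of Theorem~\ref{thm:range} when mixing on hidden traits is allowed.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Adler, F. R. (1992). The effects of averaging on the basic reproduction ratio. \emph{Mathematical Biosciences} 111, 89--98.

Aldous, D. and Lyons, R. (2007). Processes on unimodular random networks. \emph{Electronic Journal of Probability} 12, 1454--1508.

Armbruster, B., Wang, L. and Morris, M. (2017). Forward reachable sets: Analytically derived properties of connected components for dynamic networks. \emph{Network Science} 5. arXiv:1605.03241.

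Berman, A. and Plemmons, R. J. (1994). \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM.

Bordenave, C. and Caputo, P. (2015). Large deviations of empirical neighborhood distribution in sparse random graphs. \emph{Probability Theory and Related Fields} 163, 149--222.

Butts, C. T. (2023). Continuous time graph processes with known ERGM equilibria: Contextual review, extensions, and synthesis. \emph{Journal of Mathematical Sociology}. arXiv:2203.06948.

Carnegie, N. B., Krivitsky, P. N., Hunter, D. R. and Goodreau, S. M. (2015). An approximation method for improving dynamic network model fitting. \emph{Journal of Computational and Graphical Statistics} 24, 502--519.

Jenness, S. M., Goodreau, S. M. and Morris, M. (2018). EpiModel: An R package for mathematical modeling of infectious disease over networks. \emph{Journal of Statistical Software} 84(8).

Klumb, C., Morris, M., Goodreau, S. M. and Jenness, S. M. (2021). Approximations for STERGMs based on cross-sectional data. arXiv:2112.03239. Published in revised form in \emph{Journal of Computational and Graphical Statistics}, doi:10.1080/10618600.2023.2233593.

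Krivitsky, P. N. and Handcock, M. S. (2014). A separable model for dynamic networks. \emph{Journal of the Royal Statistical Society, Series B} 76, 29--46.

Krivitsky, P. N., Handcock, M. S. and Morris, M. (2011). Adjusting for network size and composition effects in exponential-family random graph models. \emph{Statistical Methodology} 8, 319--339.

Leung, K. Y. and Diekmann, O. (2017). Dangerous connections: On binding site models of infectious disease dynamics. \emph{Journal of Mathematical Biology} 74, 619--671.

Leung, K. Y., Kretzschmar, M. and Diekmann, O. (2015). SI infection on a dynamic partnership network: Characterization of $R_0$. \emph{Journal of Mathematical Biology} 71, 1--56.

Milewska, M., van der Hofstad, R. and Zwart, B. (2025). SIR on locally converging dynamic random graphs. arXiv:2501.09623.

Miller, J. C. and Slim, A. C. (2017). Saturation effects and the concurrency hypothesis: Insights from an analytic model. \emph{PLoS ONE} 12. arXiv:1611.04800.

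Miller, J. C., Slim, A. C. and Volz, E. M. (2012). Edge-based compartmental modelling for infectious disease spread. \emph{Journal of the Royal Society Interface} 9, 890--906.

Morris, M. and Kretzschmar, M. (1997). Concurrent partnerships and the spread of HIV. \emph{AIDS} 11, 641--648.

Onaga, T., Gleeson, J. P. and Masuda, N. (2017). Concurrency-induced transitions in epidemic dynamics on temporal networks. \emph{Physical Review Letters} 119, 108301.

Rogers, L. C. G. and Pitman, J. W. (1981). Markov functions. \emph{Annals of Probability} 9, 573--582.

Saade, A., Krzakala, F. and Zdeborov\'a, L. (2014). Spectral clustering of graphs with the Bethe Hessian. \emph{Advances in Neural Information Processing Systems} 27.

Volz, E. and Meyers, L. A. (2007). Susceptible--infected--recovered epidemics in dynamic contact networks. \emph{Proceedings of the Royal Society B} 274. arXiv:0705.2105.

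\endgroup
\end{document}
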